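# An Exact Complexity Formula for Eliciting a Model Together with Its Performance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical risk minimization can learn a model together with its training loss, at the cost of one extra parameter. Models, however, are usually judged by a different metric, and it has been unknown which metrics can be learned in this way and at what cost. We answer both questions for scalar models whose expected losses are analytic. Away from a discrete set of model values, the number of parameters is exactly one plus the order of a linear differential equation linking the metric to the training loss. The lower bound requires no smoothness of the joint loss. It follows that differences of Bayes risks are essentially the only metrics that cost one parameter. It also follows that no finite number of parameters yields the error rate of a threshold classifier trained with a convex margin loss.

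## I. Introduction

A statistic is *elicitable* if it uniquely minimizes an expected loss. Many statistics are not elicitable, but can be computed from the minimizer of a loss with several parameters. The least number of parameters is the *elicitation complexity*, and determining it is an open problem of learning theory [2]. A basic case is the performance of a fitted model under an evaluation metric. Once the model is known, its performance is an ordinary expectation. The difficulty is to learn both with a single loss, because the term that scores the performance biases the fit.

In this paper we determine when this bias can be removed, and how many parameters are needed to remove it. Our starting point is an argument of Al Makdah, Katewa, and Pasqualetti [1]. They differentiate the optimality condition of a classifier with respect to the data distribution and exchange the order of the derivatives, which shows that a second criterion is not stationary at the optimal boundary. We apply the same two steps to an unknown loss. Each application forces the loss to account for one more derivative of the metric, and counting these derivatives gives the complexity.

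**Related work:** Elicitation complexity originates in [8], and we follow the formulation of [5]. Statistics that become elicitable once another statistic is fixed are called *conditionally elicitable* [3]. Fissler and Ziegel [4] asked whether they are always jointly elicitable with the conditioning statistic. Frongillo and Kash [5] showed that this holds for Bayes risks, where the metric is the training loss, and gave a counterexample in general. This left open which pairs are jointly elicitable and what the others cost. The closest recent result is due to Jia [6], who proved that the $n$-th central and standardized moments have identifiable elicitation complexity $n$. We know of no earlier formula for general models and metrics.

Several of our tools are borrowed. The use of symmetric second derivatives to constrain smooth losses goes back to [7] and is developed in [4]. Our upper bounds combine the loss constructions of [4], [5], [9] with the realization of linear time-varying systems [12]. The flatness property of convex losses in Lemma II.1 comes from [10], [11].

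**Contribution:** First, we give an exact formula, computable by a rank test, for the complexity of a scalar model and its performance (Theorem III.2). The lower bound covers identifiable minimizers, continuous minimizers, and nonsmooth convex losses. Second, we prove a converse to the Bayes risk theorem of [5], and we characterize locally when a smooth conditionally elicitable pair is jointly elicitable (Corollary III.3 and Theorem III.4). Third, we show that the error rate of a classifier trained with a convex margin loss, the mean absolute deviation, and the semivariance have infinite complexity, although two estimating equations identify each of them.

## II. Problem setup and preliminary notions

Let $\mathcal P$ be a convex set of distributions of an observation $Y$. For a function $F(t,y)$ we write $F(t,p)=\mathbf E_pF(t,Y)$. A *model* is a map $\gamma$ from $\mathcal P$ onto an open interval $T$, defined by $V(\gamma(p),p)=0$. Typically, $V$ is the derivative of a training loss. Given a *metric* $\phi(t,y)$, the *performance* of the model is
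$$\Psi(p)=\phi(\gamma(p),p).$$
Primes and superscripts $(i)$ denote derivatives in $t$, taken after the expectation. We assume the following.

- **A1:** For every $p\in\mathcal P$, the functions $V(\cdot,p)$ and $\phi(\cdot,p)$ are real analytic on $T$. Further, $V(t,y)$ is jointly measurable and $\mathbf E_p|V(t,Y)|$ is locally integrable in $t$.
- **A2:** $V(t,p)$ has the sign of $t-\gamma(p)$, and $V'(\gamma(p),p)>0$.

Analyticity is required only of the expectations. For instance, indicator functions satisfy it on Gaussian mixtures.

**Definition 1 (Elicitation complexity).** A loss with $k$ parameters is a function $L(r,y)$, with $r\in R\subseteq\mathbb R^k$, such that $L(\cdot,p)$ is finite and attains its minimum for every $p\in\mathcal P$. It *computes* a statistic if a fixed map sends every minimizer of $L(\cdot,p)$ to the value of the statistic at $p$. It is *admissible* if at least one of the following holds:

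- (a) the minimizer is unique and identifiable, that is, each of its level sets is defined by the vanishing of $k$ expectations;
- (b) the minimizer is unique, and is continuous on the convex hull of any finite subset of $\mathcal P$;
- (c) $R$ is convex and $L$ is convex in $r$.

The complexity $\operatorname{elic}(\cdot)$ is the least $k$ for which an admissible loss computes the statistic, or $\infty$ if there is none. □

Some restriction is needed to prevent encoding several numbers in one, and (a) is the standard choice [5]. Our lower bound holds for all three classes. The loss that attains it satisfies both (a) and (b).

Within the space of real functions on $\mathcal P$, let
$$\mathcal J_m(t)=\operatorname{span}\{1,V,\dots,V^{(m)}\},\qquad \mathcal S_m(t)=\mathcal J_m(t)+\operatorname{span}\{\phi,\dots,\phi^{(m-1)}\},$$
where all functions are evaluated at $(t,\cdot)$. Consider the relation
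$$\phi^{(m)}(t,\cdot)\in\mathcal S_m(t).\tag{1}$$
By A1, the minors formed by evaluating these functions at finitely many distributions are analytic in $t$. Hence each dimension involved takes its largest value outside a discrete subset of $T$. For each $m$, relation (1) therefore either holds outside a discrete set or fails outside a discrete set. In the latter case, finitely many distributions witness the failure.

**Definition 2 (Order of a metric).** The order $\rho$ is the least $m\ge0$ for which (1) holds outside a discrete set, or $\infty$ if there is none. If $\rho<\infty$, we call $t$ *singular* when $\dim\mathcal S_\rho(t)$ is below its largest value. □

In the language of control, $\rho$ is the least order of a proper linear system that maps the input $V(\cdot,p)$ to the output $\phi(\cdot,p)$ for every $p$, up to an offset.

We prove lower bounds on finite-dimensional families. Take finitely many distributions on which $\gamma$ is not constant. Parametrize the relative interior of their convex hull, affinely and bijectively, by an open convex set $\Theta\subset\mathbb R^n$. All expectations are affine in $\theta\in\Theta$. By A2, $\gamma$ is smooth on $\Theta$, and $V(t,\cdot)$ is nonconstant for $t\in\gamma(\Theta)$.

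Given a loss, the function $G(\theta)=-\min_rL(r,\theta)$ is convex. We call a convex subset of $\Theta$ *flat* if $G$ is affine on it. Let $D(\theta)$ be the set of directions of flat segments centered at $\theta$. A supporting affine function at $\theta$ agrees with $G$ on all these segments, and hence on their convex hull. Thus $D(\theta)$ is a subspace, and a neighborhood of $\theta$ in $\theta+D(\theta)$ is flat.

**Lemma II.1 (Flat sets of an admissible loss).** If an admissible loss with $k$ parameters computes $(\gamma,\Psi)$, then

- **F1:** $\gamma$ and $\Psi$ are constant on every flat segment;
- **F2:** $\dim D(\theta)\ge n-k$ for every $\theta\in\Theta$.

*Proof.* A minimizer at the midpoint of a flat segment is a minimizer along the whole segment, which gives F1. In case (a), F2 is immediate.

In case (b), suppose that a subspace of dimension $k+1$ meets $D(\theta)$ only at zero. Apply the Borsuk–Ulam theorem to a small sphere in this subspace, centered at $\theta$. Two antipodal points have the same minimizer, so the segment between them is flat. This is a contradiction.

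In case (c), write $\theta$ as the barycenter of affinely independent points $\theta_0,\dots,\theta_n\in\Theta$, and let $r$ minimize $L(\cdot,\theta)$. The subdifferential sum rule gives $v_i\in\partial_rL(r,\theta_i)$ with $\sum v_i=0$. Then $r$ is optimal at every convex combination $\sum\lambda_i\theta_i$ that satisfies the $k$ equations $\sum\lambda_iv_i=0$. ■

The next lemma replaces an arbitrary loss with one whose optimality condition can be differentiated.

**Lemma II.2 (Normal form).** Let a convex function $G$ on $\Theta$ satisfy F1 and F2. Then there exist $1\le j\le k$, affine coordinates $\theta=(x,z)\in\mathbb R^j\times\mathbb R^{n-j}$, a nonempty open set $O\subset\mathbb R^j$, and vectors $x(w)$ and matrices $M(w)$ indexed by $w\in O$, such that:

1. the disc $\Delta(w)=\{(x(w)+M(w)z,\,z):|z|\le1\}$ is flat;
2. for each $|z|\le1$, the vector $x(w)+M(w)z$ is a subgradient at $w$ of a locally convex function $f_z:O\to\mathbb R$;
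3. $t(w)=\gamma(x(w),0)$ is continuous, and is nonconstant on each component of $O$.

*Proof.* Let $A(e,\delta)$ be the set of centers of flat $e$-dimensional discs of radius $\delta$, restricted to points at distance at least $2\delta$ from $\partial\Theta$. These sets are closed. Let $e$ be the largest dimension for which one of them has interior. By F2 and Baire's theorem, $e\ge n-k$, and by F1, $e<n$. Set $j=n-e$.

The sets $A(e+1,1/i)$ are nowhere dense. Hence the interior of some $A(e,\delta)$ contains a point with $\dim D=e$. Take this point as the origin, with $D(0)=\{0\}\times\mathbb R^e$. Limits of flat discs are flat, so the discs of radius $\delta$ centered near the origin are nearly parallel to $D(0)$. After rescaling $z$, there is a closed ball $X$ centered at zero such that every $(x,0)$ with $x\in X$ is the center of a flat disc $\{(x+Mz,z):|z|\le1\}$.

Define $g=G(\cdot,0)$ and
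$$f(w)=\max_{x\in X}\,\big(w\cdot x-g(x)\big).$$
Let $O$ be the set of $w$ with no maximizer on $\partial X$. It is open, and it is bounded because $g$ is Lipschitz on $X$. No flat segment in $\{z=0\}$ is centered at the origin. Hence $(0,g(0))$ lies outside the convex hull of $\{(x,\tau):x\in\partial X,\ \tau\ge g(x)\}$, which is closed. A strictly separating hyperplane cannot be vertical, and its slope belongs to $O$. Thus $O$ is nonempty.

For $w\in O$, choose a maximizer $x(w)$ and a disc centered at $(x(w),0)$. This gives statement 1. Extend $w$ to a subgradient $(w,\zeta(w))$ of $G$ at the center. The affine function
$$\mathcal A_w(x,z)=w\cdot x+\zeta(w)\cdot z-f(w)$$
lies below $G$ and equals $G$ on $\Delta(w)$. Set $f_z(w)=f(w)-\zeta(w)\cdot z$. The inequality $\mathcal A_{\bar w}\le\mathcal A_w$ on $\Delta(w)$ reads
$$f_z(\bar w)\ge f_z(w)+(x(w)+M(w)z)\cdot(\bar w-w)\qquad\text{for all }\bar w\in O,$$
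which proves statement 2.

The maximizers for a given $w$ form a flat set, so $\gamma$ is constant on them. They depend upper semicontinuously on $w$, so $t(w)$ is continuous. Suppose that $t(w)=t_0$ on a component of $O$, and write $V(t_0,(x,0))=a\cdot x-b$. Here $a\ne0$, since $V(t_0,\cdot)$ is nonconstant and vanishes on $\Delta(w)$.

Take $w$ in this component, and let $w_1=w+s_1a$, with $s_1>0$, be the first point of the ray that lies outside $O$. For $0\le s<s_1$, all maximizers for $w+sa$ satisfy $a\cdot x=b$. Hence $f(w_1)=f(w)+s_1b$, and $x(w)$ is a maximizer for $w_1$. Since $w_1\notin O$, it also has a maximizer $x_1\in\partial X$, and F1 gives $a\cdot x_1=b$. But then $x_1$ is a maximizer for $w$, contradicting $w\in O$. ■

## III. A fundamental relation between complexity and order

In this section we prove that $\operatorname{elic}(\gamma,\Psi)=1+\rho$ away from singular points. Statement 2 of Lemma II.2 is the first-order condition of the loss $-\mathcal A_w$. To differentiate it, we use three standard facts about functions of locally bounded variation (BV) on an open subset of $\mathbb R^j$. Below, $\tilde Dv$ is the distributional derivative of $v$ without its jump part, $\tilde v$ is the approximate limit, and $\mathcal H^{j-1}$ is Hausdorff measure.

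- **B1:** A convex function is differentiable outside a set of $\sigma$-finite $\mathcal H^{j-1}$ measure [13]. Any selection of its subgradients is continuous at the points of differentiability. The selection is BV, and its derivative is a symmetric positive semidefinite matrix of measures [14, Sec. 6.3].
- **B2:** If $v$ is BV, then $|\tilde Dv|$ vanishes on sets of $\sigma$-finite $\mathcal H^{j-1}$ measure, and on $\tilde v^{-1}(E)$ for every countable set $E$ [15, Prop. 3.92].
- **B3:** If $v$ is BV and $F$ is $C^1$ and Lipschitz, then $F(v)$ is BV and $\tilde DF(v)=\nabla F(\tilde v)\tilde Dv$ [15, Thm. 3.96].

By B1, the map $u(w)=(x(w),M(w))$ is BV. The function $t(w)$ is BV, continuous, and not locally constant. Hence
$$\mu=|Dt|=|\tilde Dt|$$
is a nonzero measure on $O$. By B1 and B2, $u$ is continuous at $\mu$-almost every point. We write $\nabla_\mu v$ for the density of the part of $\tilde Dv$ that is absolutely continuous with respect to $\mu$. In particular, $|\nabla_\mu t|=1$ holds $\mu$-almost everywhere.

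**Lemma III.1 (Differentiating the optimality condition).** Let $U(t,u,\theta)$ be affine in $\theta$ and smooth in $(t,u)$ on an open set. Suppose that $U(t(w),u(w),\cdot)$ is defined and vanishes on $\Delta(w)$ for all $w$ in a $\mu$-measurable set $E$. Then, for $\mu$-almost every $w\in E$,
$$\partial_tU\in\operatorname{span}\{V',\ \partial_{u_1}U,\ \partial_{u_2}U,\dots\}$$
as functions on $\Delta(w)$, with the derivatives evaluated at $(t(w),u(w))$.

*Proof.* By a countable covering and smooth cutoffs, we may assume that B3 applies to the compositions below. Let $z$ be zero or a coordinate vector, and put $B_z=\nabla_\mu(x+Mz)$. By B1, $B_z$ is symmetric and positive semidefinite almost everywhere. Let $a=\nabla_xV$ and $\alpha=\nabla_xU$ be the gradients in the first block of $\theta$. They do not depend on $z$.

Both $V$ and $U$ vanish at $\theta=(x(w)+M(w)z,z)$ for $w\in E$. By B2 and B3, almost everywhere on $E$,
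$$V'\,\nabla_\mu t+B_za=0,\tag{2}$$
$$\partial_tU\,\nabla_\mu t+\sum_i\partial_{u_i}U\,\nabla_\mu u_i+B_z\alpha=0.\tag{3}$$
Take the inner product of (2) with $\alpha$ and of (3) with $a$. The symmetry of $B_z$ gives
$$(a\cdot\nabla_\mu t)\,\partial_tU=(\alpha\cdot\nabla_\mu t)\,V'-\sum_i(a\cdot\nabla_\mu u_i)\,\partial_{u_i}U.\tag{4}$$
The coefficients in parentheses do not depend on $z$. Both sides are therefore affine in $z$, and (4) holds on all of $\Delta(w)$.

Finally, A2 and (2) give $B_0a\ne0$. Since $B_0$ is positive semidefinite, $a^{\mathsf T}B_0a>0$. By (2) again, $a\cdot\nabla_\mu t\neq0$, and we may divide (4) by it. ■

**Theorem III.2 (Complexity of a model and its performance).** Under Assumptions A1 and A2,
$$\operatorname{elic}(\gamma,\Psi)\ge1+\rho.$$
If $\rho<\infty$ and $I\subseteq T$ is an open interval without singular points, then on the class $\mathcal P_I=\{p\in\mathcal P:\gamma(p)\in I\}$,
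$$\operatorname{elic}(\gamma,\Psi)=1+\rho.$$

*Proof.* **Lower bound.** Suppose that an admissible loss with $k\le\rho$ parameters computes $(\gamma,\Psi)$. Choose $\Theta$ so that (1) fails on $\Theta$ for all $m<k$ and all $t$ outside a discrete set $T_0$. Apply Lemmas II.1 and II.2. We claim that, for every $i$ and $\mu$-almost every $w$,
$$\phi^{(i)}(t(w),\cdot)\ \text{ agrees on }\Delta(w)\text{ with an element of }\mathcal J_i(t(w)).\tag{5}$$

For $i=0$, this holds because $\Psi$ is constant on $\Delta(w)$. Assume (5) for $i$. Divide the points $w$ into finitely many sets, according to which of the generators $1,V,\dots,V^{(i)}$ restrict to a basis of $\mathcal J_i$ on $\Delta(w)$. Fix one of these sets, and call the chosen generators $g_l$.

The restriction of an affine function to the disc with parameters $u$ is a vector in $\mathbb R^{n-j+1}$. On the open set of $(t,u)$ where the restrictions of the $g_l$ are independent, let $\beta_l(t,u)$ be the least-squares coefficients of the restriction of $\phi^{(i)}$. These coefficients are smooth. By (5), Lemma III.1 applies to
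$$U(t,u,\theta)=\phi^{(i)}(t,\theta)-\sum_l\beta_l(t,u)\,g_l(t,\theta).$$
The functions $V'$, $\partial_{u_l}U$, and $\partial_tU-\phi^{(i+1)}$ all belong to $\mathcal J_{i+1}$. The lemma thus gives (5) for $i+1$.

By B2, the set $t^{-1}(T_0)$ is $\mu$-null. We can therefore fix $w$ such that $t(w)\notin T_0$ and (5) holds for all $i$. The affine functions that vanish on $\Delta(w)$ form a space $W$ of dimension $j$, which contains $V(t(w),\cdot)\ne0$. By (5), there are $\omega_i\in W$ with $\phi^{(i)}-\omega_i\in\mathcal J_i$.

The $j+1$ functions $V,\omega_0,\dots,\omega_{j-1}$ are linearly dependent. Hence $\omega_m\in\operatorname{span}\{V,\omega_0,\dots,\omega_{m-1}\}$ for some $m<j\le k$. This gives (1) on $\Theta$ at $t(w)$, a contradiction.

The same bound holds on $\mathcal P_I$, because restriction to $\mathcal P_I$ does not change the order. Indeed, mixing a small amount of any $p\in\mathcal P$ into an element of $\mathcal P_I$ stays in $\mathcal P_I$. Thus an affine identity on $\mathcal P_I$ holds on $\mathcal P$.

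**Upper bound.** On $I$, the space $\mathcal S_\rho(t)$ has its largest dimension, so (1) holds with $m=\rho$ at every point. Cramer's rule and a partition of unity give
$$P\phi(\cdot,p)=QV(\cdot,p)+e_0\qquad\text{on }I.\tag{6}$$
Here $P$ is a monic linear differential operator of order $\rho$, and $Q$ has order at most $\rho$. Their coefficients and the function $e_0$ are smooth and independent of $p$. We show that
$$\phi(t,p)=e(t)+b(t)V(t,p)+\sum_{i=1}^\rho a_i(t)\,\ell_i(t,p),\qquad \ell_i(t,y)=g_i(y)+\int_{t_0}^tc_i(\tau)V(\tau,y)\,d\tau,\tag{7}$$
for some $t_0\in I$, smooth $e,b,a_i,c_i$, and integrable $g_i$. For $\rho=0$, this is (6).

For $\rho\ge1$, let $a_1,\dots,a_\rho$ be a basis of $\ker P$. Solve (6) by variation of constants, with Cauchy kernel $K(t,\tau)=\sum a_i(t)d_i(\tau)$, and integrate by parts to remove the derivatives from $V$. We have $\partial_\tau^lK=0$ at $\tau=t$ for $l\le\rho-2$, so the boundary term at $t$ is a multiple of $V(t,p)$. The boundary terms at $t_0$ are combinations of the $a_i(t)$.

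This gives (7) in expectation, with some numbers $g_i(p)$. Since the $a_i$ are independent, we can evaluate this identity at $\rho$ suitable points and solve for the $g_i(p)$. By A1 and Fubini's theorem, each $g_i(p)$ is then the expectation of a fixed function $g_i(y)$.

Let $h(s)=\sqrt{1+s^2}$ and $\kappa=1+\sum|c_i|$. For $(t,s)\in I\times\mathbb R^\rho$, define
$$L((t,s),y)=\int_{t_0}^t\kappa(\tau)V(\tau,y)\,d\tau-\sum_{i=1}^\rho\Big(h(s_i)+h'(s_i)\big(\ell_i(t,y)-s_i\big)\Big).$$
For fixed $t$, strict convexity of $h$ shows that the expected loss is uniquely minimized at $s_i=\ell_i(t,p)$. The derivative in $t$ of the resulting value is
$$\Big(\kappa(t)-\sum_ic_i(t)\,h'(\ell_i(t,p))\Big)V(t,p).$$
The first factor is at least one, because $|h'|<1$. By A2, the unique minimizer is $t=\gamma(p)$ and $s_i=\ell_i(\gamma(p),p)$. It is continuous on finite mixtures, it is identified by $V$ and the functions $\ell_i-s_i$, and by (7) it determines $\Psi(p)$. ■

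The functions $\ell_i$ are the states of a realization of (6). Writing $c_i$ as a difference of two positive functions shows that each $\ell_i$ is a difference of two losses that elicit $\gamma$. Thus an optimal way to learn a performance metric is always to expand it in training losses of the same model.

**Corollary III.3 (Converse to the Bayes risk theorem).** Assume A1 and A2.

1. If an admissible loss with two parameters computes $(\gamma,\Psi)$, then on each class $\mathcal P_I$ without singular points,
$$\Psi=e(\gamma)+a(\gamma)\,(R_1-R_2),$$
where $R_1$ and $R_2$ are the Bayes risks (minimal expected values) of two losses that elicit $\gamma$.
2. The performance alone satisfies $\operatorname{elic}(\Psi)\ge\rho$.

*Proof.* In the first case $\rho\le1$, and the claim follows from (7). For the second, let a loss with $k$ parameters compute $\Psi$, and add to its function $G$ the convex function $-\min_t\int_{t_0}^tV(\tau,\theta)\,d\tau$. A segment is flat for the sum exactly when it is flat for $G$ and $\gamma$ is constant on it. The sum therefore satisfies F1, and F2 with $k+1$ in place of $k$. The proof of the lower bound used only these two properties. ■

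We now turn to conditionally elicitable statistics that need not be expectations once the model is fixed. On a family $\Theta$, let $\Psi$ be any smooth real statistic satisfying $U(\gamma(\theta),\Psi(\theta),\theta)=0$. Here $U(t,s,\theta)$ is smooth and affine in $\theta$, and $\partial_sU\neq0$ at these points. Fix $\theta_0$, let $(t_0,s_0)=(\gamma,\Psi)(\theta_0)$, and assume the following.

- **A3:** The map $(\gamma,\Psi)$ has rank two at $\theta_0$, and $\operatorname{span}\{V,V',U,\partial_sU\}$ has constant dimension near $(t_0,s_0)$.

**Theorem III.4 (Conditional versus joint elicitability).** Under A1–A3, the pair $(\gamma,\Psi)$ is elicitable on some neighborhood of $\theta_0$ if and only if, for all $(t,s)$ near $(t_0,s_0)$,
$$\partial_tU\in\operatorname{span}\{V,V',U,\partial_sU\}\quad\text{as functions of }\theta.\tag{8}$$

*Proof.* A loss eliciting the pair satisfies (b) with $k=2$. Lemmas II.1, II.2, and III.1 do not use the form of $\Psi$, so we may apply them to $U(t,\Psi(x,0),\theta)$ on any small ball near $\theta_0$. They give a disc of codimension at most two on which $\partial_tU\in\operatorname{span}\{V',\partial_sU\}$. By A3, $V$ and $U$ are independent, so they span the affine functions that vanish on this disc. Hence (8) holds on a dense set near $(t_0,s_0)$. By constancy of the dimension, it holds on a neighborhood.

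Conversely, write $\partial_tU+\lambda_0\partial_sU=\lambda_1V'+\lambda_2U+\lambda_3V$ with smooth coefficients. Change variables by $s=S(t,\sigma)$, where $\partial_tS=\lambda_0(t,S)$ and $S(t_0,\sigma)=\sigma$. In the new variables, the function
$$\hat U=\pm\exp\Big(-\int_{t_0}^t\lambda_2\,d\tau\Big)(U-\lambda_1V)$$
satisfies $\partial_t\hat U=c(t,\sigma)V$ for a smooth $c$. Choose the sign so that $\partial_\sigma\hat U>0$ near $(t_0,s_0,\theta_0)$, and set
$$L(t,\sigma,\theta)=\int_{t_0}^tV(\tau,\theta)\,d\tau+\int_{s_0}^\sigma\hat U(t,\xi,\theta)\,d\xi.$$
This is an expected loss, because every affine function on $\Theta$ is an expectation.

On a small rectangle of reports, $\partial_tL=(1+\int_{s_0}^\sigma c\,d\xi)V$ is a positive multiple of $V$. For $\theta$ near $\theta_0$, the optimal $t$ is therefore $\gamma(\theta)$. At this $t$, the derivative $\partial_\sigma L=\hat U$ is increasing in $\sigma$ and vanishes where $S(t,\sigma)=\Psi(\theta)$. ■

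## IV. An illustrative example

We apply Theorem III.2 to the threshold classifiers considered in [1]. Let $Y=(x,c)$, with feature $x\in\mathbb R$ and label $c\in\{-1,1\}$. Let $\mathcal P$ consist of the distributions in which both labels occur and the feature, given each label, is a finite Gaussian mixture.

The classifier predicts the sign of $x-t$, so its error is $\phi(t,y)=\mathbf 1\{c(x-t)<0\}$. The threshold $\gamma(p)$ minimizes $\mathbf E_p\,\sigma(c(x-t))$. Here $\sigma$ is convex, nonnegative, of at most exponential growth, and unbounded at $-\infty$. The hinge, logistic, exponential, squared, and perceptron losses all qualify. Assumptions A1 and A2 hold with $T=\mathbb R$ and $V=-c\,\sigma'(c(x-t))$.

**Corollary IV.1 (Error rate of a trained classifier).** For every such $\sigma$, the error rate $\Psi$ has infinite elicitation complexity.

*Proof.* Suppose that (1) holds for some $m$ and $t$. By translation, take $t=0$. The relation extends by affinity to a single label with any Gaussian feature. Letting the variance tend to zero, it holds for each $c$ in the sense of distributions in $x$.

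On these functions, $\partial_t$ acts as $-\partial_x$. One more differentiation removes the constant term and gives
$$c\,P(-\partial_x)\,\delta_0=Q(-\partial_x)\,\nu_c.$$
Here $\nu_c=\sigma''(cx)$ is a nonnegative measure, $P$ is a monic polynomial of degree $m$, and $Q$ has degree at most $m$. Neither polynomial depends on $c$.

Test this identity against $\varepsilon^m\chi(x/\varepsilon)$, where $\chi$ is smooth and compactly supported with $\chi^{(m)}(0)=1$. Letting $\varepsilon\to0$ gives $c=q_m\,\nu_c(\{0\})$, where $q_m$ is the coefficient of degree $m$ in $Q$. This cannot hold for both signs of $c$. Hence $\rho=\infty$, and Corollary III.3 applies. ■

The training loss of the same classifier has order at most one, so it costs at most one parameter beyond the threshold. The error rate remains out of reach on every larger class of distributions on which it is defined.

## V. Dependency of the complexity on the model and the metric

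We now vary both the model and the metric. Let $\mathcal P$ be the finite Gaussian mixtures on $\mathbb R$. We consider the mean, with $V=t-y$; the $\tau$-quantile, with $V=\mathbf 1\{y\le t\}-\tau$; and the $\tau$-expectile, with $V=(1-\tau)(t-y)_+-\tau(y-t)_+$. Throughout, $0<\tau<1$.

**Lemma V.1 (Complexity for location models).** For every $n\ge1$, the values of $\operatorname{elic}(\gamma,\Psi)$ on $\mathcal P$ are as follows.

| Model | $\phi=\mathbf 1\{y>t\}$ | $\phi=(y-t)_+^n$ | $\phi=(y-t)^n$ |
|---|---|---|---|
| Mean | $\infty$ | $\infty$ | $n$ |
| Quantile | $1$ | $n+1$ | $n+1$ |
| Expectile, $\tau\ne1/2$ | $\infty$ | $n+1$ | $n+1$ |

*Proof.* By translation invariance, there are no singular points. As in Section IV, we may test (1) at $t=0$ in the sense of distributions in $y$.

Let $H_0=\mathbf 1\{y>0\}$. For $i\ge1$, let $H_i=y_+^i$, and let $H_{-i}$ be the $i$-th derivative of $H_0$. These distributions and the monomials are linearly independent, and differentiation maps $H_i$ to a nonzero multiple of $H_{i-1}$. For the three models, $\mathcal J_m$ is spanned respectively by
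$$\{1,y\},\qquad\{1\}\cup\{H_i:-m\le i\le0\},\qquad\{1,\ y+\kappa H_1\}\cup\{H_i:1-m\le i\le0\},$$
with $\kappa\ne0$.

For $\phi=H_n$ with $n\ge0$, the derivative $\phi^{(m)}$ is a nonzero multiple of $H_{n-m}$. Relation (1) never holds for the mean. For the quantile, it holds exactly when $m\ge n$. For the expectile, it holds exactly when $m\ge n\ge1$.

For $\phi=y^n$, relation (1) first holds at $m=n-1$ for the mean, and at $m=n$ for the other two models. Theorem III.2 now gives the table. ■

By Corollary III.3, the infinite entries remain infinite when the model is not reported. In particular, the mean absolute deviation and the semivariance have infinite complexity, whereas the absolute deviation about the median needs only two parameters.

The top right entry recovers the central moment theorem of [6] and extends it to classes (b) and (c). Indeed, along a segment on which the mean changes at rate $d$, the $n$-th central moment is a polynomial whose coefficient of degree $n$ is $\pm(n-1)d^n$. For $n\ge2$, property F1 thus holds even if the mean is not reported.

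## VI. Conclusion and future work

We have shown that, away from a discrete set, learning a scalar model together with its performance takes one parameter for the model and one for each state of the smallest linear system linking the training loss to the metric. When no such system exists, no admissible loss suffices. Three questions remain open: the behavior across singular points, the exact cost when the joint loss must be convex, and the corresponding formula for vector-valued models.
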